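\documentclass[12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Av}{\mathsf{E}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\JJ}{\mathcal{J}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\SC}{\mathcal{S}}
\newcommand{\bmm}{\boldsymbol{m}}
\newcommand{\bM}{\boldsymbol{M}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bd}{\boldsymbol{d}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\btau}{\boldsymbol{\tau}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
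\DeclareMathOperator{\spec}{spec}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{Particle Exchange in Dunkl Processes of Type $A$ and\\ the Inverse-Square Exclusion Process:\\ Exact Statistics of the Current}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The particles of a type-$A$ Dunkl process move as in Dyson's model and trade places at rates proportional to the inverse square of their distances. We calculate the current that these exchanges carry through a window of $n$ consecutive particles. The same calculation applies to the symmetric exclusion process with jump rates asymptotic to $1/r^2$, placed between two infinite reservoirs of arbitrary densities. Taking first the time and then $n$ to infinity, we prove that the scaled cumulant generating function of the current converges to an explicit integral. The limit describes independent channels with transmission probabilities $\tanh^2q/q^2$, $q>0$. Between a full and an empty reservoir its Fano factor is $1-31\zeta(5)/(\pi^4\log2)\approx0.524$, instead of the diffusive value $1/3$. For the Dunkl process with $N$ particles, the result holds for every fixed $\beta>1$, conditionally on almost every trajectory of Dyson's model, for windows in the bulk with $N^\delta\leq n\ll N$ for some $\delta>0$. It also holds in the freezing regime, and it depends neither on $\beta$ nor on the initial configuration. The proof reduces the problem to the ground state of a twisted classical ferromagnet with inverse-square couplings, whose energy we obtain from a scattering problem on a half-strip.
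\end{abstract}

\section{Introduction}\label{intro}

The system we study consists of $N$ labelled particles on the line which diffuse, repel each other and exchange positions. It is the Dunkl process of type $A$ \cite{dunkl89,roslervoit98}, and its generator is
\begin{equation}\label{generator}
\frac12\sum_{i=1}^N\partial_i^2+k\sum_{i<j}\frac{\partial_i-\partial_j}{x_i-x_j}+k\sum_{i<j}\frac{\sigma_{ij}-1}{(x_i-x_j)^2},
\end{equation}
where $k>0$ and $\sigma_{ij}$ transposes $x_i$ and $x_j$. If the labels are forgotten, the last term drops out and one is left with Dyson's model \cite{dyson62} at inverse temperature $\beta=2k$. Andraus, Katori and Miyashita \cite{akm12} used this fact to compute Dunkl's intertwining operator on symmetric polynomials, and showed that the rescaled particles freeze at the Hermite zeros as $k\to\infty$. They ended by drawing attention to the exchange term, and to the resemblance between the frozen system and the Polychronakos--Frahm spin chain \cite{polychronakos93,frahm93}. The resemblance was explained in \cite{akm12b}, and the intertwining operator now has a probabilistic formula for all root systems \cite{jjlw26}. The exchanges were constructed on top of Dyson's model in \cite{gallardoyor06,chybiryakov08}. Andraus \cite{andraus20} studied their relaxation and their mean rate, which is finite only for $\beta>1$, and identified their frozen generator with the spin chain. Here we ask what the exchanges transport. They move labels across the gas even when the positions are frozen, and we determine the statistics of this current. It is a different quantity from the current of unlabelled particles considered in \cite{dkm24}.

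If some of the particles are marked, the marks perform a symmetric exclusion process with long jumps. For nearest-neighbour jumps on $n$ sites between reservoirs of densities $\rho_-$ and $\rho_+$, the statistics of the current are a basic result of non-equilibrium statistical mechanics. Derrida, Dou\c{c}ot and Roche \cite{ddr04} and Bodineau and Derrida \cite{bd04} found that the scaled cumulant generating function, with counting parameter $\lambda$, behaves as $n^{-1}\operatorname{arsinh}^2\sqrt\omega$, where
\begin{equation}\label{omega}
\omega=\rho_-(1-\rho_+)(\ee^{\lambda}-1)+\rho_+(1-\rho_-)(\ee^{-\lambda}-1).
\end{equation}
The same function appears in disordered metals \cite{lly95}, and for short-range exclusion in other geometries \cite{abds13}. Heavy-tailed jumps lead instead to a fractional Fick's law, see \cite{bj17}. We know of no earlier closed formula for the full current statistics of an exclusion process with such jumps.

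We obtain such a formula for inverse-square jumps. The role of $\operatorname{arsinh}^2\sqrt\omega$ is taken by
\begin{equation}\label{F}
F(\omega)=\int_0^\infty\log\left(1+\omega\,\frac{\tanh^2q}{q^2}\right)\coth q\left(\coth q-\frac{q}{\sinh^2q}\right)\ud q .
\end{equation}
More precisely, let $Q_s$ be the net number of particles that pass from $\{1,\ldots,n\}$ to the right reservoir up to time $s$, the reservoirs being the two remaining half-lines of $\ZZ$. If the jump rates are symmetric, translation invariant and asymptotic to $1/r^2$, then
\begin{equation}\label{mainintro}
\lim_{n\to\infty}\lim_{s\to\infty}\frac1s\log\EE\,\ee^{\lambda Q_s}=F(\omega)
\end{equation}
for all real $\lambda$ and all $\rho_\pm\in[0,1]$. No additivity principle is assumed. After a change of time, the same formula holds for mesoscopic windows in the bulk of the Dunkl process, both in the freezing regime and, conditionally on the trajectory of Dyson's model, for every $\beta>1$.

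Several ingredients of the proof are known. The reduction to the single variable $\omega$ is due to \cite{ddr04}, and its interpretation as a rotation of spins is found in \cite{tkl08,liw10}. We continue from $\omega<0$ to all $\omega$ with a theorem of Borcea, Br\"and\'en and Liggett \cite{bbl09}, which Liggett \cite{liggett09} applied to currents. The classical limit of the inverse-square ferromagnet is the energy of half-harmonic maps \cite{dr11,zs15,ls18}. The main new step is the exact evaluation of this energy on an interval with prescribed exterior values. Our method for it is modelled on integrable boundary conditions of sine-Gordon type \cite{sklyanin87,gz94} and their use on a half-strip \cite{flp13}. A different scattering problem solves the macroscopic equations of the nearest-neighbour process \cite{mms22}.

In Section~\ref{models} we describe the exchange dynamics and a class of exclusion processes that contains it. In Section~\ref{finite} we relate the generating function to a quantum ferromagnet (Theorem~\ref{thmfinite}). In Section~\ref{classical} we construct the classical ground state for small twist angles (Theorem~\ref{thmmin}) and compute its energy (Theorem~\ref{thmvalue}). In Section~\ref{limit} we prove our main result, Theorem~\ref{thmmain}, which contains \eqref{mainintro}, and we examine the first cumulants. In Section~\ref{dunkl} we apply it to Dunkl processes and their freezing regime (Theorem~\ref{thmdunkl}). Two auxiliary identities are proved in the appendices.

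\section{Dunkl Processes and Exclusion Processes}\label{models}

\subsection{The Exchange Dynamics}\label{exchange}

Let $\beta=2k>1$, and let $Y_1(t)\leq\cdots\leq Y_N(t)$ be the ordered positions of the process \eqref{generator}. The vector $\bY(t)$ is Dyson's model. For any initial configuration, it has a density and no collisions at positive times. The labels are recovered as follows \cite{gallardoyor06,chybiryakov08}. Given the path $\bY$, the particles of ranks $i$ and $j$ trade ranks at the times of a Poisson process of rate $k/(Y_i(t)-Y_j(t))^2$, independently for different pairs.

We observe the process for $t\geq1$, and we set $t=\ee^{2s}$ and $\bX(s)=\bY(t)/\sqrt{\beta t}$. Then
\begin{equation}\label{OU}
\ud\bX=\sqrt{2/\beta}\,\ud\boldsymbol{B}-\nabla W(\bX)\ud s,\qquad W(\bx)=\frac12\sum_ix_i^2-\sum_{i<j}\log(x_j-x_i),
\end{equation}
with $\boldsymbol{B}$ a standard Brownian motion. In the time $s$, the exchange rates are $(X_i-X_j)^{-2}$. Since $W$ is uniformly convex on the set of ordered configurations, two solutions of \eqref{OU} driven by the same noise approach each other exponentially. The Gaussian $\beta$-ensemble, with density proportional to $\ee^{-\beta W}$, is therefore the only invariant law, and the stationary process is ergodic.

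The minimum of $W$ is attained at the vector $\bz$ of zeros of the $N$-th Hermite polynomial \cite{akm12,szego}. By the freezing regime, or $\beta=\infty$, we mean the exchange process with $\bX(s)=\bz$ for all $s$. Its generator is, up to a sign, the ferromagnetic Polychronakos--Frahm Hamiltonian.

\subsection{Exclusion between Two Reservoirs}\label{exclusion}

Let $\Lambda=\{1,\ldots,n\}$. We only consider pairs of distinct integers $i,j$ of which at least one lies in $\Lambda$, and $\sum'$ denotes the sum over such pairs with $i<j$. For each $n$, let the family of rates $c_{ij}(s)=c_{ji}(s)\geq0$ be a measurable, stationary and ergodic process in $s$. Constant rates are allowed. We write $\Av$ for the average over the rates, and $\EE$ for the expectation given the rates. We use two assumptions.
\begin{itemize}
\item[(R1)] $\Av\, c_{ij}\leq C(i-j)^{-2}$, with $C$ independent of $i$, $j$ and $n$.
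\item[(R2)] For every $\varepsilon\in(0,1)$, $\Av\,|(i-j)^2c_{ij}-1|\to0$ as $n\to\infty$, uniformly over the pairs with $\varepsilon n\leq|i-j|\leq n/\varepsilon$.
\end{itemize}
Both hold if $c_{ij}=c(|i-j|)$ for a fixed function $c$ with $r^2c(r)\to1$.

The state of the system is $\eta\in\{0,1\}^\Lambda$, and each pair carries a Poisson clock of rate $c_{ij}(s)$. When the clock of a pair inside $\Lambda$ rings, $\eta_i$ and $\eta_j$ are interchanged. When the clock of a pair with $i\in\Lambda$ and $j\leq0$ rings, $\eta_i$ is replaced by an independent Bernoulli variable of mean $\rho_-$. The same happens for $j>n$, with mean $\rho_+$. The total rates of these replacements are
\[
c_i^-=\sum_{j\leq0}c_{ij},\qquad c_i^+=\sum_{j>n}c_{ij}.
\]
The current $Q_s$ is the sum, over the replacements made by the right reservoir up to time $s$, of the old value minus the new one.

\section{The Generating Function and the Quantum Ferromagnet}\label{finite}

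Let $\SC$ be the class of functions of the form
\begin{equation}\label{classS}
G(\omega)=\int_{[0,1]}\frac{\log(1+\omega p)}{p}\,\nu(\mathrm{d}p),\qquad\omega\in\Omega=\CC\setminus(-\infty,-1],
\end{equation}
where $\nu$ is a finite positive measure and the integrand equals $\omega$ at $p=0$. If $Q$ is a finite sum of independent Bernoulli variables, then $\log\EE(1+\omega)^Q$ belongs to $\SC$.

We will repeatedly use the following \emph{closure property}. If a sequence in $\SC$ converges pointwise on a subset of $(-1,0)$ that has an accumulation point in $(-1,0)$, then it converges locally uniformly on $\Omega$ to an element of $\SC$. Indeed, $\nu([0,1])\leq G(\omega)/\omega$ for $-1<\omega<0$, so the measures have bounded mass. Every subsequence therefore has a further subsequence along which they converge weakly, and the resulting analytic functions coincide by the identity theorem.

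Next we introduce the spins. Let $\btau=(\tau^x,\tau^z,\tau^y)$ be the Pauli matrices, listed in this order, and let $\btau_i$ act on the $i$-th factor of $(\CC^2)^{\otimes n}$. For $0<\Theta<\pi/2$ we put
\begin{equation}\label{HTheta}
\be_\pm=(\cos\Theta,\pm\sin\Theta,0),\qquad H_\Theta=\frac12{\sum}'c_{ij}\,(1-\btau_i\cdot\btau_j),
\end{equation}
with the convention that $\btau_j=\be_-$ for $j\leq0$ and $\btau_j=\be_+$ for $j>n$. For $i,j\in\Lambda$ we have $\frac12(1-\btau_i\cdot\btau_j)=1-P_{ij}$, where $P_{ij}$ transposes two factors. Each term of $H_\Theta$ is a positive semidefinite real matrix whose off-diagonal entries are non-positive.

\begin{theorem}\label{thmfinite}
Fix $n$ and assume (R1). There is a non-random function $F_n\in\SC$ with the following properties. For any $\rho_\pm\in[0,1]$, almost surely,
\begin{equation}\label{Fn}
\lim_{s\to\infty}\frac1s\log\EE\,\ee^{\lambda Q_s}=F_n(\omega)
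\end{equation}
for all $\lambda\in\RR$ and all initial states, with $\omega$ given by \eqref{omega}. Moreover, for $0<\Theta<\pi/2$ and every non-random unit vector $\Psi$ with positive entries,
\begin{equation}\label{sandwich}
\Av\min\spec H_\Theta\leq-F_n(-\sin^2\Theta)\leq\Av\langle\Psi,H_\Theta\Psi\rangle .
\end{equation}
\end{theorem}

\begin{proof}
The matrix $U_s(\eta',\eta)=\EE_\eta[\ee^{\lambda Q_s};\eta(s)=\eta']$ solves $\partial_sU_s=-H(s)U_s$, where
\begin{equation}\label{tilted}
H=\sum_{1\leq i<j\leq n}c_{ij}(1-P_{ij})+\sum_{i=1}^n\left[c_i^-(1-\Pi_-^{(i)})+c_i^+(1-\Pi_+^{(i)})\right].
\end{equation}
Here $\Pi_-(b',b)=\pi_-(b')$ and $\Pi_+(b',b)=\pi_+(b')\ee^{\lambda(b-b')}$ for $b,b'\in\{0,1\}$, and $\pi_\pm$ are the two Bernoulli laws. Each initial occupation variable leaves $\Lambda$ at most once, so a change of the initial state changes $Q_s$ by at most $n$. Hence $\log\EE\,\ee^{\lambda Q_s}-\log\|U_s\|$ is bounded. By (R1) and the subadditive ergodic theorem \cite{kingman73}, $s^{-1}\log\|U_s\|$ converges almost surely to a finite constant.

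This constant is unchanged if $\Pi_-$ and $\Pi_+$ are conjugated by the same matrix, because the $n$-th tensor power of that matrix commutes with every $P_{ij}$. Both matrices have rank one and trace one, and
\[
\tr\Pi_-\Pi_+=(1-\rho_-+\rho_-\ee^\lambda)(1-\rho_++\rho_+\ee^{-\lambda})=1+\omega>0 .
\]
When $\omega\neq0$, these properties determine the pair up to conjugation. To see this, write $\Pi_\pm=r_\pm l_\pm^T$ with $l_\pm^Tr_\pm=1$, and rescale so that $l_-^Tr_+=1$. Then $l_+^Tr_-=1+\omega\neq1$. Thus $r_-,r_+$ is a basis, and in this basis both matrices depend only on $\omega$.

We now take $\rho_-=1$, $\rho_+=0$ and the empty initial state, so that $\ee^\lambda=1+\omega$. A law on $\{0,1\}^V$, with $V$ finite, is called strongly Rayleigh if its generating polynomial does not vanish when all variables have positive imaginary part. Point masses have this property, and it is preserved when two given coordinates are interchanged with a given probability \cite[Theorem 4.20]{bbl09}. It implies that the number of ones in any subset of $V$ is distributed as a sum of independent Bernoulli variables \cite{liggett09}.

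Divide $[0,s]$ into short intervals. In each interval, go through the clocks of rates $c_{ij}$ ($i,j\in\Lambda$) and $c_i^\pm$ in a fixed order, and make the corresponding move once if the clock has rung. Realize every replacement as an interchange with a new auxiliary site, which is initially occupied for the left reservoir and empty for the right one. The current of this discretized process is the number of occupied auxiliary sites on the right, so it is distributed as a sum of independent Bernoulli variables. It converges almost surely to $Q_s$ as the mesh tends to zero. By the closure property, $s^{-1}\log\EE(1+\omega)^{Q_s}\in\SC$. Almost surely these functions converge as $s\to\infty$ for all rational $\omega\in(-1,0)$, so they converge on $\Omega$ to a non-random $F_n\in\SC$.

For general $\rho_\pm$, the conjugation argument gives \eqref{Fn} for all rational $\lambda$ with $\omega\neq0$. These values are dense unless $\rho_-=\rho_+\in\{0,1\}$, and convexity in $\lambda$ extends \eqref{Fn} to all $\lambda$. In the two remaining cases $|Q_s|\leq n$, and both sides vanish.

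Finally, let $\omega=-\sin^2\Theta$. The pair $\Pi_\pm=\frac12(1+\be_\pm\cdot\btau)$ has $\tr\Pi_-\Pi_+=1+\omega$, and it turns \eqref{tilted} into $H_\Theta$. Since $H_\Theta$ is symmetric, $\log\|U_s\|\leq-\int_0^s\min\spec H_\Theta$, which gives the first inequality in \eqref{sandwich}. For the second, note that $\Phi=U_s\Psi$ has positive entries, and that
\[
\partial_s\sum_\eta\Psi(\eta)^2\log\Phi(\eta)=-\sum_{\eta,\eta'}H_\Theta(\eta,\eta')\,\Psi(\eta)^2\,\frac{\Phi(\eta')}{\Phi(\eta)}\geq-\langle\Psi,H_\Theta\Psi\rangle .
\]
In the last step we paired the terms $(\eta,\eta')$ and $(\eta',\eta)$ and compared their arithmetic and geometric means. As $\Phi(\eta)\leq\|U_s\|$, integration and the ergodic theorem complete the proof.
\end{proof}

\section{Solution of the Classical Problem}\label{classical}

For large $n$ the spins in \eqref{HTheta} become classical. We call a measurable map $\bmm:\RR\to\RR^3$ \emph{admissible} if $|\bmm|\leq1$ and $\bmm(x)=\be_\pm$ for $\pm x\geq1$. Its energy is
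\begin{equation}\label{energy}
\En(\bmm)={\iint}'\frac{\Gamma_{\bmm}(x,x')}{(x-x')^2}\ud x\ud x',\qquad
\Gamma_{\bmm}(x,x')=\begin{cases}\frac14|\bmm(x)-\bmm(x')|^2,&|x|,|x'|<1,\\[2pt] \frac12(1-\bmm(x)\cdot\bmm(x')),&\text{otherwise.}\end{cases}
\end{equation}
The primed integral runs over the pairs $x<x'$ with at least one point in $(-1,1)$. The two expressions for $\Gamma_{\bmm}$ agree on unit vectors. We have chosen them so that $\Gamma_{\bmm}$ is non-negative and convex in $\bmm$. Because of the closure property, it will be enough to minimize $\En$ for small $\Theta$.

\subsection{The Ground State}\label{ground}

The function $\sin w$ maps the half-strip
\[
\Sigma=\{w=u+\ii y:\ u\in J,\ y>0\},\qquad J=(-\pi/2,\pi/2),
\]
onto the upper half-plane. The base of $\Sigma$ corresponds to $(-1,1)$, and its two sides correspond to the reservoirs. Let $\DD\geq1$ be the self-adjoint operator on $L^2(J)$ with eigenfunctions $\sin l(u+\pi/2)$ and eigenvalues $l=1,2,\ldots$. We put
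\begin{equation}\label{av}
a=\frac2\pi\sin\Theta,\qquad\bv(u)=\bmm(\sin u)-(\cos\Theta,\,au,\,0).
\end{equation}
We show in Lemma~\ref{lemstrip} that
\begin{equation}\label{stripenergy}
\En(\bmm)=2\log2\,\sin^2\Theta+\frac\pi4\langle\bv,\DD\bv\rangle+\frac12\int_J\frac{1-|\bmm(\sin u)|^2}{\cos u}\ud u .
\end{equation}

\begin{theorem}\label{thmmin}
For all sufficiently small $\Theta>0$ there is a function
\[
f(w)=\sum_{l=1,3,5,\ldots}f_l\,\ee^{\ii lw},\qquad f_l\in\RR,\qquad\sum_l|f_l|=O(\Theta),
\]
whose real and imaginary parts $\chi$ and $\phi$ satisfy, on the base of $\Sigma$,
\begin{equation}\label{bc}
\phi'(u)=a\cosh\chi(u),\qquad\phi(\pm\pi/2)=\pm\Theta .
\end{equation}
The map $\Theta\mapsto\phi\in C^1(\bar J)$ is smooth up to $\Theta=0$. The admissible map defined by $\bmm_*(\sin u)=(\cos\phi(u),\sin\phi(u),0)$ minimizes $\En$.
\end{theorem}

\begin{proof}
We first treat $a$ as a free small parameter. The functions $\cos lu$ with $l$ odd form an orthogonal basis of the even functions in $L^2(J)$, and $\DD\cos lu=l\cos lu$. By the Cauchy--Schwarz inequality, $\DD^{-1}$ maps these even functions boundedly into the cosine series with summable coefficients. The implicit function theorem, applied in the space of even continuous functions on $\bar J$, gives a solution of
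\[
\chi=a\,\DD^{-1}\cosh\chi
\]
which is smooth in $a$ and vanishes at $a=0$. Write it as $\sum f_l\cos lu$, so that $\sum|f_l|=O(a)$. This defines $f$, which is holomorphic in $\Sigma$, continuous on $\bar\Sigma$ and of order $\ee^{-y}$. On the base, $\phi=\sum f_l\sin lu$ has derivative $\DD\chi=a\cosh\chi$. On the sides $f$ is purely imaginary:
\begin{equation}\label{sides}
f(\pm\pi/2+\ii y)=\pm\ii\vartheta(y),\qquad\vartheta(y)=\sum_l(-1)^{(l-1)/2}f_l\,\ee^{-ly}.
\end{equation}

Consider the harmonic function
\[
V(w)=1+\frac{\ii a}{2}\left(\int_0^w\ee^{f}+\overline{\int_0^w\ee^{-f}}\right).
\]
It is $C^1$ on $\bar\Sigma$, with
\[
\partial_uV=\ii a\cosh\chi\;\ee^{\ii\phi},\qquad\partial_yV=-a\sinh\chi\;\ee^{\ii\phi}.
\]
Hence $V$ is bounded, it equals $\ee^{\ii\phi}$ on the base, and it takes the constant values $\ee^{\pm\ii\vartheta(0)}$ on the sides. Integrating $\partial_uV$ across the strip and letting $y\to\infty$, we find $2\sin\vartheta(0)=\pi a$. For $a$ as in \eqref{av} this gives $\vartheta(0)=\Theta$, which proves \eqref{bc}.

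Identify $\CC$ with the first two coordinates of $\RR^3$. The bounded harmonic function $V-\cos\Theta-\ii au$ vanishes on the sides. On the base it equals the function $\bv_*$ associated with $\bmm_*$ by \eqref{av}. It is therefore $\ee^{-y\DD}\bv_*$, and differentiation at $y=0$ yields
\begin{equation}\label{EL}
\DD\bv_*=a\sinh\chi\;\bmm_* .
\end{equation}
Let $\bmm$ be admissible with finite energy, and regard $\bd=\bmm-\bmm_*$ as a function of $u$. Since $2\bmm_*\cdot\bd=-|\bd|^2-(1-|\bmm|^2)$, equations \eqref{stripenergy} and \eqref{EL} give
\[
\En(\bmm)-\En(\bmm_*)=\frac\pi4\langle\bd,(\DD-a\sinh\chi)\bd\rangle+\int_J\left(\frac{1}{2\cos u}-\frac{\pi a}{4}\sinh\chi\right)(1-|\bmm|^2)\ud u .
\]
Both terms are non-negative as soon as $|a\sinh\chi|\leq2/\pi$.
\end{proof}

\subsection{Extraction of the Energy from a Scattering Problem}\label{scattering}

We will obtain the energy without solving \eqref{bc} explicitly. As preparation, write
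\[
\TT(q)=\frac{\tanh^2q}{q^2},\qquad g(q)=\coth q\left(\coth q-\frac{q}{\sinh^2q}\right)=\frac1{2q}\frac{\mathrm{d}}{\mathrm{d}q}\frac1{\TT(q)} .
\]
The weight $g$ is positive and bounded, so the function \eqref{F} belongs to $\SC$. An integration by parts gives
\[
F'(\omega)=\frac12\int_0^\infty\log\frac{\omega+q^2\coth^2q}{\omega+1}\,\frac{\mathrm{d}q}{q^2}.
\]
From the product expansions of $\cosh$ and $\sinh$, and from $\int_0^\infty\log(1+q^2/b^2)q^{-2}\ud q=\pi/b$, we get $F'(0)=\sum_{l\geq1}[(l-\frac12)^{-1}-l^{-1}]=2\log2$. Thus
\begin{equation}\label{Fprime}
F'(\omega)=2\log2+\frac12\int_0^\infty\log\frac{1+\omega\TT(q)}{1+\omega}\,\frac{\mathrm{d}q}{q^2}.
\end{equation}

\begin{theorem}\label{thmvalue}
For all sufficiently small $\Theta>0$, the minimum of $\En$ equals $-F(-\sin^2\Theta)$.
\end{theorem}

\begin{proof}
\emph{Step 1: the derivative of the energy.} The vector $\partial_\Theta\bmm_*$ is orthogonal to $\bmm_*$. Hence \eqref{av} and \eqref{EL} give
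\[
\partial_\Theta\langle\bv_*,\DD\bv_*\rangle=2a\int_J\sinh\chi\left(\sin\Theta\cos\phi-\frac{2u}{\pi}\cos\Theta\sin\phi\right)\ud u .
\]
We apply Cauchy's theorem on $\Sigma$ to $\sinh f$ and to $w(\cosh f-1)$, and take the real and the imaginary part respectively. By \eqref{sides},
\[
\int_J\sinh\chi\cos\phi\ud u=2\int_0^\infty\sin\vartheta\ud y,\qquad\int_Ju\sinh\chi\sin\phi\ud u=\pi\int_0^\infty(1-\cos\vartheta)\ud y .
\]
Together with \eqref{stripenergy}, this yields
\begin{equation}\label{torque}
\frac{\mathrm{d}\En(\bmm_*)}{\mathrm{d}\Theta}=2\sin\Theta\cos\Theta\left(2\log2+\frac{\JJ}{\cos\Theta}\right),\qquad\JJ=\int_0^\infty[\cos(\Theta-\vartheta)-\cos\Theta]\ud y .
\end{equation}
It remains to find $\JJ$.

\emph{Step 2: a linear system.} For real $\kappa$, consider on $\Sigma$ the holomorphic system
\begin{equation}\label{lax}
\psi_1'=\kappa\,\ee^{f}\psi_2,\qquad\psi_2'=\kappa\,\ee^{-f}\psi_1 .
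\end{equation}
Its coefficients are bounded and continuous on $\bar\Sigma$, so its solutions extend to $\bar\Sigma$ and solve it along the boundary. The matrices $\ee^{\pm\kappa w\tau^x}$ are bounded on $\bar\Sigma$. Therefore $\ee^{-\kappa w\tau^x}\psi$ solves a linear system with coefficients of order $\ee^{-y}$. It has a limit as $y\to\infty$ which does not depend on $u$, and this limit can be prescribed freely. We choose the solution for which $\hat\psi=\ee^{-\kappa w}\psi$ tends to $(1,1)$ as $y\to\infty$.

On the right side of $\Sigma$ we write
\begin{equation}\label{AB}
\hat\psi_1=\ee^{f/2}(A+\ii B),\qquad\hat\psi_2=\ee^{-f/2}(A-\ii B).
\end{equation}
Then $\partial_yA=\frac12\vartheta'B$ and $\partial_yB=-2\ii\kappa B-\frac12\vartheta'A$, while $(A,B)\to(1,0)$ as $y\to\infty$. It follows that $|A|^2+|B|^2=1$, and that
\begin{equation}\label{volterra}
A(y)=1-\frac12\int_y^\infty\vartheta'(y')B(y')\ud y',\qquad B(y)=\frac12\int_y^\infty\ee^{2\ii\kappa(y'-y)}\vartheta'(y')A(y')\ud y' .
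\end{equation}
By \eqref{sides}, $\int_0^\infty|\vartheta'|\ee^{y/2}\ud y\leq2\sum|f_l|=O(\Theta)$. For small $\Theta$, the Neumann series therefore gives a unique bounded solution of \eqref{volterra} for all complex $\kappa$ with $\im\kappa>-1/4$. This solution is analytic in $\kappa$, and $A-1$ and $B$ are $O(\Theta)$ uniformly in $y$ and $\kappa$. On the left side of $\Sigma$ the sign of $\vartheta$ is reversed, so \eqref{AB} holds there with $(A,-B)$ in place of $(A,B)$.

\emph{Step 3: a conservation law on the base.} Let $\kappa$ be real, and put $Z=\ee^{-\ii\phi}\psi_1\overline{\psi_2}$. Along the base, \eqref{lax} gives
\[
(|\psi_1|^2+|\psi_2|^2)'=4\kappa\cosh\chi\,\re Z,\qquad Z'=-\ii\phi'Z+\kappa\left(\ee^{\chi}|\psi_2|^2+\ee^{-\chi}|\psi_1|^2\right).
\]
By \eqref{bc}, $\im Z'=-a\cosh\chi\,\re Z$. Consequently
\begin{equation}\label{conserved}
a(|\psi_1|^2+|\psi_2|^2)+4\kappa\im Z
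\end{equation}
is constant on $\bar J$. Let $R=2\re(A(0)\overline{B(0)})$. By Step 2, the values of \eqref{conserved} at the corners $\pm\pi/2$ are $2\ee^{\pm\pi\kappa}(a\pm2\kappa R)$. Equating them, we obtain
\[
R=-\frac{a\tanh\pi\kappa}{2\kappa}=-\sin\Theta\,\frac{\tanh\pi\kappa}{\pi\kappa}.
\]
Now define $D(\kappa)=A(0)^2-B(0)^2$. Since $|A(0)\pm B(0)|^2=1\pm R$, we have
\begin{equation}\label{modulus}
|D(\kappa)|^2=1-\sin^2\Theta\;\TT(\pi\kappa),\qquad\kappa\in\RR .
\end{equation}

\emph{Step 4: a dispersion relation.} By \eqref{AB}, $D=\frac12(\ee^{-\ii\Theta}\hat\psi_1^2+\ee^{\ii\Theta}\hat\psi_2^2)$, evaluated at $w=\pi/2$. Integrating \eqref{lax} along the right side gives
\[
\hat\psi_1(\pi/2)=1-\ii\kappa\int_0^\infty(\ee^{\ii\vartheta}\hat\psi_2-\hat\psi_1)\ud y,\qquad\hat\psi_2(\pi/2)=1-\ii\kappa\int_0^\infty(\ee^{-\ii\vartheta}\hat\psi_1-\hat\psi_2)\ud y .
\]
By \eqref{volterra}, the integrands are $O(\ee^{-y})$ uniformly in real $\kappa$. Moreover, $\hat\psi$ is identically $(1,1)$ at $\kappa=0$. Dominated convergence then shows that
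\[
D(0)=\cos\Theta,\qquad D'(0)=-2\ii\JJ .
\]
By Step 2, $D$ is uniformly close to one on the half-plane $\im\kappa>-1/4$. Thus $L=\log(D/D(0))$ is bounded and analytic there, and $L(0)=0$. We integrate $L/\kappa^2$ along the real axis, passing above the origin, and close the contour in the upper half-plane. The result is
\[
\mathrm{p.v.}\int_\RR\frac{L(\kappa)}{\kappa^2}\ud\kappa=\pi\ii L'(0)=\frac{2\pi\JJ}{\cos\Theta}.
\]
We take real parts, insert \eqref{modulus} and substitute $q=\pi\kappa$. With $\omega=-\sin^2\Theta$, this gives
\[
\frac{\JJ}{\cos\Theta}=\frac12\int_0^\infty\log\frac{1+\omega\TT(q)}{1+\omega}\,\frac{\mathrm{d}q}{q^2}.
\]
By \eqref{Fprime} and \eqref{torque}, $\En(\bmm_*)$ and $-F(-\sin^2\Theta)$ have the same derivative. Both tend to zero with $\Theta$, so they are equal.
\end{proof}

\section{The Statistics of the Current}\label{limit}

\subsection{Theorem}

\begin{theorem}\label{thmmain}
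Assume (R1) and (R2). Then $F_n\to F$ locally uniformly on $\CC\setminus(-\infty,-1]$, where $F$ is given by \eqref{F}. In particular, for all $\rho_\pm\in[0,1]$ and $\lambda\in\RR$,
\[
\lim_{n\to\infty}\lim_{s\to\infty}\frac1s\log\EE\,\ee^{\lambda Q_s}=F(\omega),
\]
where the inner limit holds for almost every realization of the rates.
\end{theorem}

\begin{proof}
By the closure property and Theorem~\ref{thmvalue}, it is enough to prove that $-F_n(-\sin^2\Theta)\to\En(\bmm_*)$ for each small $\Theta$. We use the two inequalities in \eqref{sandwich}.

\emph{Upper bound.} Put $x_i=2i/n-1$. Let $\Psi$ be the product vector in which the $i$-th spin has mean $\bmm_*(x_i)$. Its factors are of the form $(\sqrt{1+\sin\phi},\sqrt{1-\sin\phi})/\sqrt2$ with $|\phi|\leq\Theta$, so its entries are positive. We have
\[
\Av\langle\Psi,H_\Theta\Psi\rangle=\frac14{\sum}'\,\Av[c_{ij}]\;|\bmm_*(x_i)-\bmm_*(x_j)|^2 .
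\]
By (R2), the terms with $\varepsilon n\leq j-i\leq n/\varepsilon$ converge, as a Riemann sum, to the corresponding part of $\En(\bmm_*)$. By (R1), the terms with $j-i>n/\varepsilon$ contribute $O(\varepsilon)$.

For the remaining terms, let $h(x)=\frac2\pi\arcsin x$, extended by $\pm1$ for $\pm x\geq1$. Since $\phi\in C^1(\bar J)$, we have $|\bmm_*(x)-\bmm_*(x')|\leq C|h(x)-h(x')|$. The function $h$ is monotone and H\"older continuous with exponent $1/2$, so
\[
\sum_{i\in\ZZ}|h(x_{i+r})-h(x_i)|^2\leq C\sqrt{r/n}\,\sum_{i\in\ZZ}[h(x_{i+r})-h(x_i)]=2Cr\sqrt{r/n}.
\]
By (R1), the terms with $j-i<\varepsilon n$ therefore contribute $O(\sqrt\varepsilon)$. Letting $\varepsilon\to0$, we obtain $\limsup_n[-F_n(-\sin^2\Theta)]\leq\En(\bmm_*)$.

\emph{Lower bound.} Fix an integer $p\geq2$. For $r\in\ZZ$, define the blocks and block spins
\[
\Lambda_r=\{i:(r-1)n/p<i\leq rn/p\},\qquad\bM_r=\frac1{|\Lambda_r|}\sum_{i\in\Lambda_r}\btau_i .
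\]
The blocks with $1\leq r\leq p$ partition $\Lambda$. Since all terms of $H_\Theta$ are positive semidefinite, we may keep only those which join blocks $r<r'$ with $2\leq r'-r\leq p^2$. By (R2), replacing their coefficients $c_{ij}$ by $(j-i)^{-2}$ produces an error whose operator norm tends to zero in mean. For these terms $j-i\leq(r'-r+1)n/p$. Hence, as operators,
\begin{equation}\label{blocks}
H_\Theta\geq\frac12\sum_{r,r'}\frac{1-\bM_r\cdot\bM_{r'}}{(r'-r+1)^2}-\epsilon_n,\qquad\Av\,\epsilon_n\to0,
\end{equation}
where the sum runs over the retained pairs of blocks.

Take any unit vector, write $\langle\cdot\rangle$ for expectations in it, and put $\bmm_r=\langle\bM_r\rangle$, so that $|\bmm_r|\leq1$. If one of the two blocks lies in a reservoir, then $\langle1-\bM_r\cdot\bM_{r'}\rangle=1-\bmm_r\cdot\bmm_{r'}$. If both lie in $\Lambda$, we use the bound $\bM_r\cdot\bM_r\leq1+2/|\Lambda_r|$ on the total spin. It gives
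\[
\langle1-\bM_r\cdot\bM_{r'}\rangle\geq\frac12\langle(\bM_r-\bM_{r'})^2\rangle-O(p/n)\geq\frac12|\bmm_r-\bmm_{r'}|^2-O(p/n).
\]
Regard $(\bmm_r)$ as an admissible step function on the intervals $I_r=(-1+2(r-1)/p,\,-1+2r/p]$. Let the kernel $K_p$ equal $p^2/[4(r'-r+1)^2]$ on the retained rectangles $I_r\times I_{r'}$, and zero elsewhere. Then \eqref{blocks} implies that, for every $p$,
\begin{equation}\label{ep}
\liminf_{n\to\infty}\Av\min\spec H_\Theta\geq E_p:=\inf_{\bmm\text{ admissible}}{\iint}'K_p\,\Gamma_{\bmm}\ud x\ud x' .
\end{equation}

Choose maps that attain $E_p$ up to $1/p$. Along a subsequence they converge weakly in $L^2(-1,1)$ to an admissible map $\bmm$. On the region $\varepsilon\leq x'-x\leq1/\varepsilon$, the kernels $K_p$ converge uniformly to $(x-x')^{-2}$. The part of $\En$ that comes from this region is convex and continuous on $L^2(-1,1)$, hence weakly lower semicontinuous. Its value at $\bmm$ is therefore at most $\sup_pE_p$. Letting $\varepsilon\to0$, we find $\sup_pE_p\geq\En(\bmm)\geq\En(\bmm_*)$. Together with \eqref{ep}, this proves the lower bound.
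\end{proof}

Since $F_n(\omega)$ is finite and smooth as a function of $\lambda\in\RR$, the G\"artner--Ellis theorem shows that $Q_s/s$ satisfies a large deviation principle for almost every realization of the rates. Its rate function is the Legendre transform of $\lambda\mapsto F_n(\omega)$.

\subsection{The First Cumulants}\label{cumulants}

The scaled cumulants of the current are the derivatives of $F_n(\omega)$ with respect to $\lambda$ at zero. They all converge by Theorem~\ref{thmmain}, and \eqref{Fprime} gives
\[
F^{(r+1)}(0)=\frac{(-1)^r(r-1)!}{2}\int_0^\infty\frac{1-\TT(q)^r}{q^2}\ud q,\qquad r\geq1 .
\]
Summing the residues at the poles of $\tanh q$, we find $F''(0)=-62\zeta(5)/\pi^4$. The first two limiting cumulants are therefore
\begin{align}
C_1&=2\log2\;(\rho_--\rho_+),\\
C_2&=2\log2\;(\rho_-+\rho_+-2\rho_-\rho_+)-\frac{62\,\zeta(5)}{\pi^4}(\rho_--\rho_+)^2 .
\end{align}
For $\rho_-=1$ and $\rho_+=0$, the Fano factor is
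\begin{equation}
\frac{C_2}{C_1}=1-\frac{31\,\zeta(5)}{\pi^4\log2}=0.5239\ldots,
\end{equation}
whereas diffusive systems give $1/3$ \cite{ddr04,abds13}. Large currents also behave differently. Since $g(q)\to1$ and $\TT(q)\sim q^{-2}$ as $q\to\infty$, we have $F(\omega)\sim\pi\sqrt\omega$ as $\omega\to\infty$, while $\operatorname{arsinh}^2\sqrt\omega$ grows only like a squared logarithm.

The value of $F''(0)$ can be checked without the scattering problem. Insert the linear profile $\phi=2\Theta u/\pi$ in \eqref{energy}. Its energy is $\mathcal I_2\Theta^2-\mathcal I_4\Theta^4/3+O(\Theta^6)$, with $\mathcal I_p$ given by \eqref{Ip} below, and the correction to the profile only matters at order $\Theta^6$. This yields $F''(0)=-\frac23(\mathcal I_2-\mathcal I_4)$. The integrals are $\mathcal I_2=2\log2$ and $\mathcal I_4=2\log2-93\zeta(5)/\pi^4$, in agreement with the value above.

\section{Dunkl Processes and the Freezing Regime}\label{dunkl}

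We return to the process of Section~\ref{exchange}, and call the ranks $i_0+1,\ldots,i_0+n$ the window. A particle that enters the window from the left is marked with probability $\rho_-$, and one that enters from the right is marked with probability $\rho_+$. These choices are independent, and they last until the particle leaves the window. The marks at time $t=1$ are fixed arbitrarily. Let $Q(t)$ be the number of marked particles that leave the window to the right during $[1,t]$, minus the number that enter it from the right.

For $\rho_-=1$, $\rho_+=0$ and no initial marks, $Q(t)$ is a function of the Dunkl process alone. It counts the passages in which a particle enters the window from the left and next leaves it to the right. Jumps over the whole window are not counted.

\begin{theorem}\label{thmdunkl}
Fix $\beta\in(1,\infty]$, $\rho_\pm\in[0,1]$ and $\xi\in(-1,1)$. Let $i_0$ and $n$ depend on $N$ so that
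\[
\frac{i_0}{N}\to\frac2\pi\int_{-1}^\xi\sqrt{1-x^2}\ud x,\qquad n\to\infty,\qquad\frac nN\to0 .
\]
If $\beta<\infty$, assume also that $n\geq N^\delta$ for some $\delta>0$. Then, for any initial configurations and all $\lambda\in\RR$,
\begin{equation}\label{dunklresult}
\lim_{N\to\infty}\frac1N\lim_{t\to\infty}\frac{\log\EE[\ee^{\lambda Q(t)}\,|\,\bX]}{\log t}=\frac{1-\xi^2}{\pi^2}\,F(\omega).
\end{equation}
The inner limit exists for almost every path $\bX$ and is non-random.
\end{theorem}

\begin{proof}
For $\beta<\infty$, the law of $\bX(0)=\bY(1)/\sqrt\beta$ is absolutely continuous with respect to the invariant law. We may therefore assume that $\bX$ is stationary. Let
\[
\varrho=\frac1\pi\sqrt{2N(1-\xi^2)},\qquad c_{ij}=\varrho^{-2}(X_{i_0+i}-X_{i_0+j})^{-2},
\]
with $c_{ij}=0$ if one of the ranks lies outside $\{1,\ldots,N\}$. In the time $\varrho^2s=\frac12\varrho^2\log t$, the marks form the process of Section~\ref{exclusion} with these rates. By Theorem~\ref{thmfinite}, the inner limit in \eqref{dunklresult} is then $\frac12\varrho^2F_n(\omega)$, and the claim follows from Theorem~\ref{thmmain}, once (R1) and (R2) are verified.

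Lemma~\ref{lemsum} gives $\Av(X_{l+1}-X_l)^{-2}\leq C_\beta N$ for every $l$. By convexity,
\[
\frac{(j-i)^2}{(X_j-X_i)^2}\leq\frac1{j-i}\sum_{l=i}^{j-1}\frac1{(X_{l+1}-X_l)^2},
\]
and (R1) follows.

For (R2), take any sequence of pairs with $\varepsilon n\leq j-i\leq n/\varepsilon$, and put
\[
R_N=\frac{\varrho\,(X_{i_0+j}-X_{i_0+i})}{j-i}.
\]
We must show that $\Av|R_N^{-2}-1|\to0$. Both ranks are $i_0+o(N)$.

Suppose first that $\beta=\infty$. By the semicircle law for Hermite zeros, the zeros with such ranks are $(\xi+o(1))\sqrt{2N}$. The Hermite function solves $y''+(2N+1-x^2)y=0$, so Sturm's comparison theorem shows that their spacings are $(1+o(1))/\varrho$ \cite{szego}. Hence $R_N\to1$.

For $\beta<\infty$ we use the rigidity theorem of Bourgade, Erd\H{o}s and Yau \cite[Theorem 3.1]{bey14}, which in our normalization reads as follows. Let $\gamma_l$ be the $l/N$-quantile of the semicircle law on $[-\sqrt{2N},\sqrt{2N}]$. For any $\alpha,\delta'>0$, the probability that $|X_l-\gamma_l|>N^{-1/2+\delta'}$ tends to zero, uniformly for $\alpha N\leq l\leq(1-\alpha)N$. Taking $\delta'<\delta$, we conclude that $R_N\to1$ in probability.

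It remains to control the small values of $R_N$. The density $\ee^{-\beta W}$ stays log-concave when the factor $(x_{i_0+j}-x_{i_0+i})^\beta$ is removed. Marginals of log-concave functions are log-concave \cite{prekopa73}, so $R_N$ has a density $r^\beta b_N(r)$ with $b_N$ log-concave. For large $N$, the function $b_N$ is non-decreasing on $(0,\frac12]$. Otherwise it would be non-increasing on $[\frac12,\infty)$, and the probability of $(\frac34,\frac54)$ would be at most a constant times that of $(\frac12,\frac34)$, contradicting $R_N\to1$. Therefore
\[
\Av[R_N^{-2};R_N\leq\tfrac14]\leq b_N(\tfrac14)\int_0^{1/4}r^{\beta-2}\ud r\leq C_\beta\,\mathsf P(\tfrac14<R_N<\tfrac12)\to0 .
\]
On the complementary event $R_N^{-2}$ is bounded, and (R2) follows.
\end{proof}

Note that $\beta$ does not appear on the right-hand side of \eqref{dunklresult}. The mean rate of exchange diverges as $\beta$ decreases to one \cite{andraus20}, but this divergence comes from neighbouring particles. For fixed $\beta>1$, the proof of Theorem~\ref{thmmain} shows that only exchanges over distances comparable to the window affect the limit, and at those distances the gas is already rigid. In this sense, the freezing regime gives the exact current statistics at every $\beta>1$.

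\section{Concluding Remarks}\label{conclusions}

We have computed the large-window limit of the scaled cumulant generating function of the current for exclusion processes with inverse-square jumps (Theorem~\ref{thmmain}). The same function describes the exchange of particles in the bulk of the type-$A$ Dunkl process (Theorem~\ref{thmdunkl}). The link between the two is the inverse-square ferromagnet that appeared in \cite{akm12} as an analogy. Its ground-state energy under a twist determines the current fluctuations, and the conservation law \eqref{conserved} makes this energy computable.

Theorem~\ref{thmdunkl} has three restrictions. First, it is conditional on the trajectory of Dyson's model. Averaging $\ee^{\lambda Q(t)}$ over the trajectories as well would require control of their large deviations, which we have not attempted. Second, for $\beta\leq1$ assumption (R1) fails, because neighbouring particles exchange at an infinite mean rate. We expect \eqref{dunklresult} to remain true there, but we have no proof. Third, the window is mesoscopic and lies in the bulk. For windows of size comparable to $N$, or near the edge, the particle density enters the kernel of \eqref{energy}, and we do not know whether an analogue of \eqref{conserved} exists.

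Finally, we have only considered the long-time limit. For nearest-neighbour exclusion, the current produced by a step initial profile on the infinite line is also known exactly \cite{dg09,mms22}. It would be interesting to find its inverse-square counterpart.

\appendix

\section{The Energy on the Half-Strip}\label{appstrip}

\begin{lemma}\label{lemstrip}
Formula \eqref{stripenergy} holds for every admissible map. Here $\langle\bv,\DD\bv\rangle$ denotes the quadratic form of $\DD$, and both sides may be infinite.
\end{lemma}

\begin{proof}
Define
\[
\BB(v_1,v_2)={\iint}'\frac{(v_1(x)-v_1(x'))\cdot(v_2(x)-v_2(x'))}{(x-x')^2}\ud x\ud x' .
\]
Since $\frac12(1-\bmm\cdot\be_\pm)=\frac14|\bmm-\be_\pm|^2+\frac14(1-|\bmm|^2)$, we have
\[
\En(\bmm)=\frac14\BB(\bmm,\bmm)+\frac12\int_{-1}^1\frac{1-|\bmm|^2}{1-x^2}\ud x .
\]
The last term is the last term of \eqref{stripenergy}. With $h$ as in the proof of Theorem~\ref{thmmain}, write $\bmm=(\cos\Theta,h\sin\Theta,0)+\tilde{\bv}$. Then $\tilde{\bv}$ vanishes outside $(-1,1)$, and $\tilde{\bv}(\sin u)=\bv(u)$. We compute the three resulting contributions to $\BB(\bmm,\bmm)$.

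For the contribution of $h$, we substitute $x=\cos\theta$ and $x'=\cos\theta'$, and use
\[
\frac{\sin\theta\sin\theta'}{(\cos\theta-\cos\theta')^2}=\frac1{4\sin^2\frac{\theta-\theta'}2}-\frac1{4\sin^2\frac{\theta+\theta'}2},\qquad\frac{\sin\theta}{1-\cos\theta}=\cot\frac\theta2 .
\]
Integrating first at a fixed difference of angles, and then by parts, we obtain for $p\geq2$
\begin{align}
\mathcal I_p:={\iint}'\frac{|h(x)-h(x')|^p}{2^p(x-x')^2}\ud x\ud x'&=\int_0^\pi\left(\frac\theta\pi\right)^p\left[\frac{\pi-\theta}{4\sin^2\frac\theta2}-\frac12\cot\frac\theta2+2\cot\frac\theta2\right]\ud\theta\nonumber\\
&=\frac1{2\pi^p}\int_0^\pi\left[p\pi\theta^{p-1}+(2-p)\theta^p\right]\cot\frac\theta2\ud\theta .\label{Ip}
\end{align}
The term $2\cot\frac\theta2$ comes from the two reservoirs. In particular, $\frac14\BB(h,h)=\mathcal I_2=2\log2$.

By Plancherel's theorem, $\BB(\tilde{\bv},\tilde{\bv})$ is $\pi$ times the Dirichlet integral of the bounded harmonic extension of $\tilde{\bv}$ to the upper half-plane. This integral is conformally invariant, and on $\Sigma$ the extension is $\ee^{-y\DD}\bv$. Hence $\BB(\tilde{\bv},\tilde{\bv})=\pi\langle\bv,\DD\bv\rangle$. If this is infinite, so are both sides of \eqref{stripenergy}.

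Otherwise, the components of $\tilde{\bv}$ belong to $H^{1/2}(\RR)$, and we claim that the cross term vanishes. For $v\in C_c^\infty(-1,1)$, symmetrization and an integration by parts give
\[
\BB(h,v)=\int_{-1}^1v(x)\;\mathrm{p.v.}\!\int_{-1}^1\frac{h'(x')}{x-x'}\ud x'\ud x=0,
\]
because the Hilbert transform of the arcsine density vanishes on $(-1,1)$. Any function in $H^{1/2}(\RR)$ that vanishes outside $(-1,1)$ is a limit of such $v$, by dilation and mollification. Since $\BB(h,h)<\infty$, the claim follows.
\end{proof}

\section{A Sum Rule for the Exchange Rates}\label{appsum}

The next identity gives the mean exchange rate of each rank. For $\beta=\infty$ it is a classical identity for Hermite zeros \cite{calogero77}, and its sum over $i$ is the total rate found in \cite{andraus20}.

\begin{lemma}\label{lemsum}
Let $1<\beta\leq\infty$, and let $\bX$ have the invariant law of \eqref{OU}, with $\bX=\bz$ if $\beta=\infty$. Then, for every $i$,
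\[
3\left(1-\frac1\beta\right)\Av\sum_{j:j\neq i}\frac1{(X_i-X_j)^2}=2(N-1)+\frac1\beta-\Av X_i^2 .
\]
\end{lemma}

\begin{proof}
Put $x_{ij}=x_i-x_j$ and $S_p=\sum_{j:j\neq i}x_{ij}^{-p}$, so that $\partial_iW=x_i-S_1$. We have
\[
\frac{\partial_iW-\partial_jW}{x_{ij}}=1-\frac2{x_{ij}^2}+\sum_{l\neq i,j}\frac1{x_{il}x_{jl}} .
\]
When we sum over $j\neq i$ and symmetrize in $j$ and $l$, the double sum becomes $-\frac12(S_1^2-S_2)$. Thus
\begin{equation}\label{algebraic}
\sum_{j:j\neq i}\frac{\partial_iW-\partial_jW}{x_{ij}}=N-1-\frac32S_2-\frac12S_1^2 .
\end{equation}
For $\beta=\infty$ the gradient of $W$ vanishes, and the lemma follows.

For $1<\beta<\infty$ we use the formula $\beta\,\Av[G\,\partial_lW]=\Av\,\partial_lG$ with $G=1/x_{ij}$ and with $G=x_i+S_1$. It is valid because $G\ee^{-\beta W}$ vanishes on the walls $x_l=x_{l+1}$ and has integrable derivatives. It shows that the left-hand side of \eqref{algebraic} has mean $-2\beta^{-1}\Av S_2$, and that
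\[
\Av[X_i^2-S_1^2]=\Av[(X_i+S_1)\,\partial_iW]=\beta^{-1}(1-\Av S_2).
\]
Eliminating $\Av S_1^2$ gives the result.
\end{proof}

\begin{thebibliography}{99}
\bibitem{dunkl89} Dunkl C F 1989 \emph{Trans. Amer. Math. Soc.} \textbf{311} 167
\bibitem{roslervoit98} R\"osler M and Voit M 1998 \emph{Adv. Appl. Math.} \textbf{21} 575
\bibitem{dyson62} Dyson F J 1962 \emph{J. Math. Phys.} \textbf{3} 1191
\bibitem{akm12} Andraus S, Katori M and Miyashita S 2012 Interacting particles on the line and Dunkl intertwining operator of type $A$: application to the freezing regime \emph{J. Phys. A} \textbf{45} 395201 (arXiv:1202.5052)
\bibitem{polychronakos93} Polychronakos A P 1993 \emph{Phys. Rev. Lett.} \textbf{70} 2329
\bibitem{frahm93} Frahm H 1993 \emph{J. Phys. A} \textbf{26} L473
\bibitem{akm12b} Andraus S, Katori M and Miyashita S 2012 Calogero--Moser systems as a diffusion-scaling transform of Dunkl processes on the line, arXiv:1211.6561
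\bibitem{jjlw26} Jiang Z, Jing N, Liu N and Wang X 2026 Absolute continuity of Dunkl intertwining measures via reflection chains, arXiv:2611.38408
\bibitem{gallardoyor06} Gallardo L and Yor M 2006 \emph{Ann. Probab.} \textbf{34} 1530
\bibitem{chybiryakov08} Chybiryakov O 2008 \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} \textbf{44} 593
\bibitem{andraus20} Andraus S 2018 Dunkl jump processes: relaxation and a phase transition, arXiv:1805.07755
\bibitem{dkm24} Dandekar R, Krapivsky P L and Mallick K 2024 Current fluctuations in the Dyson gas, arXiv:2409.06881
\bibitem{ddr04} Derrida B, Dou\c{c}ot B and Roche P-E 2004 \emph{J. Stat. Phys.} \textbf{115} 717
\bibitem{bd04} Bodineau T and Derrida B 2004 \emph{Phys. Rev. Lett.} \textbf{92} 180601
\bibitem{lly95} Lee H, Levitov L S and Yakovets A Yu 1995 \emph{Phys. Rev. B} \textbf{51} 4079
\bibitem{abds13} Akkermans E, Bodineau T, Derrida B and Shpielberg O 2013 \emph{Europhys. Lett.} \textbf{103} 20001
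\bibitem{bj17} Bernardin C and Jim\'enez-Oviedo B 2017 Fractional Fick's law for the boundary driven exclusion process with long jumps \emph{ALEA} \textbf{14} 473
\bibitem{tkl08} Tailleur J, Kurchan J and Lecomte V 2008 \emph{J. Phys. A} \textbf{41} 505001
\bibitem{liw10} Lecomte V, Imparato A and van Wijland F 2010 \emph{Prog. Theor. Phys. Suppl.} \textbf{184} 276
\bibitem{bbl09} Borcea J, Br\"and\'en P and Liggett T M 2009 Negative dependence and the geometry of polynomials \emph{J. Amer. Math. Soc.} \textbf{22} 521
\bibitem{liggett09} Liggett T M 2009 Distributional limits for the symmetric exclusion process \emph{Stochastic Process. Appl.} \textbf{119} 1
\bibitem{dr11} Da Lio F and Rivi\`ere T 2011 \emph{Anal. PDE} \textbf{4} 149
\bibitem{zs15} Zhou T and Stone M 2015 \emph{Phys. Lett. A} \textbf{379} 2817
\bibitem{ls18} Lenzmann E and Schikorra A 2018 \emph{Invent. Math.} \textbf{213} 1
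\bibitem{sklyanin87} Sklyanin E K 1987 \emph{Funct. Anal. Appl.} \textbf{21} 164
\bibitem{gz94} Ghoshal S and Zamolodchikov A 1994 \emph{Int. J. Mod. Phys. A} \textbf{9} 3841
\bibitem{flp13} Fokas A S, Lenells J and Pelloni B 2013 \emph{J. Nonlinear Sci.} \textbf{23} 241
\bibitem{mms22} Mallick K, Moriya H and Sasamoto T 2022 \emph{Phys. Rev. Lett.} \textbf{129} 040601
\bibitem{szego} Szeg\H{o} G 1975 \emph{Orthogonal Polynomials} 4th edn (Providence, RI: American Mathematical Society)
\bibitem{kingman73} Kingman J F C 1973 \emph{Ann. Probab.} \textbf{1} 883
\bibitem{bey14} Bourgade P, Erd\H{o}s L and Yau H-T 2014 Universality of general $\beta$-ensembles \emph{Duke Math. J.} \textbf{163} 1127
\bibitem{prekopa73} Pr\'ekopa A 1973 \emph{Acta Sci. Math. (Szeged)} \textbf{34} 335
\bibitem{dg09} Derrida B and Gerschenfeld A 2009 \emph{J. Stat. Phys.} \textbf{136} 1
\bibitem{calogero77} Calogero F 1977 \emph{Lett. Nuovo Cimento} \textbf{20} 489
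\end{thebibliography}

\end{document}
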